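# A Better-than-2 Approximation in Almost-Linear Time for Prize Collecting Generalized Steiner Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prize collecting generalized Steiner forest problem we are given a weighted graph and groups of vertices, each with a penalty. A forest pays for its edges and for every group that it fails to connect. Gutner gave a $(3-\frac4n)$-approximation, and the best ratio in the literature is 2.

We show that, for an absolute constant $\delta>0$, a randomized algorithm finds a $(2-\delta)$-approximation with high probability in almost-linear time. The time is $L^{1+o(1)}$ for inputs of size $L$ with polynomially bounded integer weights and penalties. The constant $\delta$ is very small. A deterministic part of the algorithm achieves ratio 1.81 when penalties make up at least half the cost of some optimal solution.

**Keywords:** Approximation algorithms, prize collecting Steiner forest, moat growing, almost-linear time.

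## 1 Introduction

Approximation algorithms for prize collecting Steiner forest have obtained better ratios by using expensive subroutines. This paper shows that a ratio below 2 is compatible with almost-linear running time.

An instance of the prize collecting generalized Steiner forest (PCGSF) problem consists of an undirected graph $G=(V,E)$ on $n$ vertices, edge weights $w$, a collection $T=\{T_1,\dots,T_k\}$ of *groups* of at least two vertices each, and penalties $p$ on the groups. The cost of a forest is its weight plus the penalties of the groups that do not lie in one of its components. Weights and penalties are positive integers of value at most $W$. We write $L=n+|E|+\sum_i|T_i|$, and OPT for the minimum cost.

**Previous Results.** Sharma, Swamy, and Williamson [13] gave a primal-dual 3-approximation and an LP based 2.54-approximation in a model that includes PCGSF, extending the work of Hajiaghayi and Jain [10] on pairs. Gutner [9] obtained $3-\frac4n$ with a simple local ratio algorithm that avoids submodular minimization. Ahmadi, Gholami, Hajiaghayi, Jabbarzade, and Mahdavi reached $2-\frac1n$ for pairs [2] and 2 in the general model [4]. Their algorithms repeat a primal-dual procedure whose individual events require maximum flows or submodular minimization.

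Without penalties, the ratio 2 of [1,7] was lowered to $2-10^{-11}$ by Ahmadi et al. [3] and to 1.994 by Gupta and Traub [8], in polynomial time. Nearly linear implementations of the classical moat growing algorithms appear in [6,11].

**Our Results.** The main result, Theorem 3, is a randomized algorithm for PCGSF that runs in time $L^{1+o(1)}\log^{O(1)}(2W)$ and returns a $(2-\delta)$-approximation with high probability. Here $\delta>0$ is a very small absolute constant. This improves both the ratio and the running time that [4] gives for the problem.

The algorithm has two parts. The first is deterministic and trades the factor on edges against the factor on penalties. It beats 2 whenever penalties form a constant fraction of the optimum. The second handles the remaining instances by buying three-legged stars or paths between pairs. Their endpoints are sampled so that the optimal forest is likely to serve them.

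Several ideas come from earlier work.

- Dropping groups and running again, and distinguishing cuts crossed once by the optimum from cuts crossed more often, come from [2]. Our averaging over runs is modeled on the threshold rounding of [10].
- Extended moat growth and the purchase of pairs come from [3]. Measuring the gain of a purchase by the moats it merges comes from [8].
- The tree decomposition in Lemma 9 adapts an argument of Zelikovsky [14].

We use the flow algorithm of [5]. On $m$ arcs, with integer capacities and demands bounded by $U$ and integer costs bounded by $C$ in absolute value, it deterministically computes an exact minimum cost flow in time $m^{1+o(1)}\log U\log C$. The flow can be taken integral.

## 2 Moat Growing

The notation $\tilde O$ hides powers of $\log(LW)$, and $d$ denotes distance in $G$. We first multiply all weights and penalties by a large constant times $L^2$. Additive terms $O(L^2)$ are then an arbitrarily small fraction of OPT. A set *splits* a group if it contains some but not all of its vertices.

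The following procedure maintains a partition of $V$ into *moats*. Its inputs are $A\subseteq T$, $\beta\ge1$ and $\lambda\ge0$, and it allows edges of weight zero. As in [9], a growing moat may choose its group arbitrarily.

**Algorithm 1.** $Grow(A,\beta,\lambda)$

Start with singleton moats of credit 0 and edges of load 0. Give each $T_i\in A$ a fund of $\beta p(T_i)$. For steps $s=1,2,\dots$:

1. While an edge $e$ between two moats has load at least $w(e)-1$, record it and merge these moats, adding their credits.
2. A group of $A$ that is not inside one moat and has a fund below $n$ becomes permanently *exhausted*. A group of $A$ is *open* if it is neither exhausted nor inside one moat.
3. A moat that meets an open group is *charging*. It takes 1 from the fund of one such group and gains credit $\lambda$. Any other moat with credit at least 1 is *coasting* and spends 1 credit. Moats of these two kinds are *active*. The remaining moats discard their credit.
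4. Stop if no moat is active. Otherwise, each active moat adds 1 to the load of every edge leaving it.

**Definition 1.** An *element* is a moat together with a step at which it is active. We write $y$ for the number of charging elements and $Z$ for the set of exhausted groups. A vertex is *alive* at step $s$ if its moat is active in all steps $1,\dots,s$. Two vertices are in the same *class* if they first become inactive at the same step and in the same moat.

Two alive vertices in one moat are in the same class. Two vertices of one class are both alive as long as they are in different moats. Every group of $A\setminus Z$ lies in one class.

**Lemma 1.** *Algorithm 1 has the following properties.*

*(a) An edge $e$ leaves at most $w(e)$ elements.*

*(b) There are at most $\lambda y$ coasting elements, and $p(Z)\le(y+nk)/\beta$.*

*(c) If a forest $F$ connects all groups of $A\setminus N$, then $y\le w(F)+\beta p(N)$.*

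*(d) If $u$ is alive at step $s$ and $z$ is then in another moat, then $d(u,z)\ge s$. If $z$ is also alive, then $d(u,z)\ge2s$.*

*(e) For fixed rational $\beta,\lambda$, the algorithm can be run in time $\tilde O(L)$.*

*Proof.* In one step a load grows by at most 2 and a fund drops by at most $n$. Hence loads never exceed weights and funds stay nonnegative. Counting credit and funds gives (b). For (c), an element that charges a group outside $N$ is left by an edge of $F$. For (d), a path from $u$ to $z$ leaves the moats of both vertices in each of the first $s$ steps.

For (e), jump from event to event using priority queues and the edge splitting of [6,11]. Each end of an edge with slack $\sigma\ge2$ receives an allowance of $\lfloor\sigma/2\rfloor$ active steps, stored in a queue of its moat with a common offset. The edge is examined only when an allowance runs out. Its slack is then at most $\lceil\sigma/2\rceil$, so it is examined $\tilde O(1)$ times.

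Each moat also stores the open groups that it meets, with one vertex of each, and each group lists these entries. Structures are merged from the smaller moat into the larger. A moat changes its group only at a merge or an exhaustion, which gives $O(L)$ changes. Between events, all funds and credits change linearly. ☐

**Definition 2.** For $H\subseteq E$, the *blocks* at step $s$ are obtained by uniting moats joined by edges of $H$. Let $B_s(H)$ be the number of blocks that contain an active moat.

**Lemma 2.** *Given a run and $H$, one can find in time $\tilde O(L)$ a forest $Complete(H)$ that connects all groups of $A\setminus Z$ and has weight at most $w(H)+2\sum_sB_s(H)+n$.*

*Proof.* Contract $H$. Scan the recorded edges in order, keeping those that close no cycle. Then delete those not needed by a group of $A\setminus Z$. Return a spanning forest of $H$ together with the remaining edges.

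At any step, the remaining edges that join different moats form a forest on the blocks. A leaf of this forest splits a group of $A\setminus Z$, so it contains an active moat. The blocks containing active moats therefore have total degree at most $2B_s(H)$. Summing over the steps bounds the total load of the remaining edges, and each weight exceeds its load by at most 1. ☐

## 3 Instances with a Large Penalty

The next algorithm accumulates the elements of many runs and drops a set of groups once these elements can pay for it. Let $1/\varepsilon$ be an integer, $\Delta=\varepsilon^2$ and $J=3/\Delta$.

**Algorithm 2.** $LargePenalty(\varepsilon)$

Set $Q_0=\emptyset$. For $j=1,\dots,J$:

1. Run $Grow(T\setminus Q_{j-1},1/\varepsilon,0)$ and let $F_j=Complete(\emptyset)$. The *support* of an element of this run is the set of groups of $T\setminus Q_{j-1}$ that it splits.
2. For $X\subseteq T$, let $Y_j(X)$ be $\Delta$ times the number of elements of runs $1,\dots,j$ whose support is contained in $X$.
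3. Let $Q_j$ maximize $Y_j(X)-p(X)$ over all $X\supseteq Q_{j-1}$.

Return the cheapest $F_j$.

**Lemma 3.** *For all $j$ and $X$, we have $p(Q_j)\le Y_j(Q_j)$ and $Y_j(X)\le(1+\varepsilon)p(X)$.*

*Proof.* Put $Y_0=0$. The quantity $Y_j(Q_j)-p(Q_j)$ starts at zero and never decreases, which proves the first claim.

For the second, use induction and write $Q=Q_{j-1}$. Earlier elements supported in $X\cap Q$ contribute at most $(1+\varepsilon)p(X\cap Q)$ to $Y_j(X)$. By the choice of $Q$, the other earlier elements contribute at most
$$Y_{j-1}(Q\cup X)-Y_{j-1}(Q)\le p(X\setminus Q).$$
Elements of run $j$ supported in $X$ charge groups of $X\setminus Q$, so they contribute at most $(\Delta/\varepsilon)p(X\setminus Q)=\varepsilon p(X\setminus Q)$. ☐

**Lemma 4.** *The set $Q_j$ can be found by one minimum cut computation on $\tilde O(jL)$ arcs.*

*Proof.* We give a sparse form of the closure network of [12]. Consider the forest of merges of each run. Create a node $[S,r]$ for every sequence of $2^r$ consecutive moats that starts at $S$ and goes upward. For $r\ge1$, add infinite arcs to this node from its two halves.

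Let $T_i$ be a group of that run. The moats that contain a given vertex of $T_i$ and split $T_i$ form a vertical path, which is the union of two such sequences. Add infinite arcs from these two nodes to a node $T_i$ common to all runs. The groups reachable from $[S,0]$ are then exactly its support.

Join the source to $[S,0]$ with capacity $\Delta$ times the number of active steps of $S$. Join each $T_i\notin Q_{j-1}$ to the sink with capacity $p(T_i)$. The groups on the source side of a minimum cut, together with $Q_{j-1}$, form a maximizer. ☐

**Theorem 1.** *For fixed $\varepsilon$, Algorithm 2 runs in deterministic time $L^{1+o(1)}\log^{O(1)}(2W)$. Let $F^*$ be any forest and $N$ the set of groups it does not connect. For every $\mu\in[\frac32,2]$, the output costs at most*
$$(1+O(\varepsilon))\big(f(\mu)\,w(F^*)+\mu\,p(N)\big),\qquad f(\mu)=\mu+\mu\ln\frac{\mu}{2\mu-2}.$$

*Proof.* The time bound follows from Lemmas 1, 2 and 4. Put
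$$\psi(\tau)=\max\{0,\ \mu-(\mu-1)e^{\tau/2}\}.$$
This function falls from 1 to 0 on $[0,\tau^*]$, where $\tau^*=2\ln\frac{\mu}{\mu-1}<2.2$. Let $\psi_j=\psi(j\Delta)$ and $\omega_j=\psi_{j-1}-\psi_j$. The $\omega_j$ sum to 1. Since $-2\psi'=\mu-\psi$ on $(0,\tau^*)$, we have $2\omega_j\le\Delta(\mu-\psi_j)$.

If run $j$ has $y_j$ elements, then $F_j$ costs at most $(2+\varepsilon)y_j+Y_{j-1}(Q_{j-1})+O(L^2)$ by Lemmas 1–3. For an element of run $j$, let $\ell\ge j$ be the first index for which $Q_\ell$ contains its support, or $J$ if there is none. Define its *price* as
$$2\omega_j+\Delta\psi_\ell\ \le\ \Delta(\mu-\psi_j+\psi_\ell)\ \le\ \Delta\mu .$$
The $\omega$-weighted average cost of the $F_j$ is at most $1+\varepsilon$ times the total price, plus $O(L^2)$.

For $e\in F^*$, let $U(e)$ be the set of groups outside $N$ that are disconnected by deleting $e$ from $F^*$. Let $\theta(e)$ be the first index with $U(e)\subseteq Q_{\theta(e)}$, or $J$ if there is none. Call $e$ *live* in the runs $j\le\theta(e)$. An element of run $j$ falls into one of three cases.

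- No live edge leaves it. Then its support lies in $N$. By Lemma 3, all such elements have total price at most $(1+\varepsilon)\mu p(N)$.
- At least two live edges leave it. Assign half its price to each of two of them.
- Exactly one live edge $e$ leaves it. Every group of $U(e)\setminus Q_{j-1}$ has two vertices joined by a live path through $e$, so it belongs to the support. Hence $\ell\ge\theta(e)$. Assign the price to $e$.

Prices vanish when $(j-1)\Delta\ge\tau^*$. By Lemma 1(a) and comparison with a Riemann sum, $e$ receives at most $(I(\sigma)+O(\Delta))w(e)$, where $\sigma=\min\{\theta(e)\Delta,\tau^*\}$ and
$$I(\sigma)=\int_0^\sigma\max\{\tfrac\mu2,\ \mu-\psi(\tau)+\psi(\sigma)\}\,d\tau=\int_0^\sigma\max\{\tfrac\mu2,\ \mu-z(1-e^{-u/2})\}\,du .$$
Here $z=(\mu-1)e^{\sigma/2}\le\mu$.

As $\sigma$ grows, the upper limit of the last integral contributes at rate at least $\mu/2$. Where the integrand exceeds $\mu/2$, it falls at rate $\frac z2(1-e^{-u/2})\le\frac\mu4\min\{1,u\}$. These rates integrate to at most $1.7\mu/4$, so $I$ is increasing. Finally,
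$$I(\tau^*)=\mu\int_0^{\tau^*}\max\{\tfrac12,e^{-u/2}\}\,du=f(\mu).\qquad ☐$$

**Corollary 1.** *If an optimal solution pays $\varphi\,\mathrm{OPT}$ in penalties, Algorithm 2 has ratio at most $2-\varphi^2/4+O(\varepsilon)$. If $\varphi\ge\frac12$ and $\varepsilon$ is small enough, the ratio is at most 1.81.*

*Proof.* For $0\le s\le\frac12$, the inequality $\ln(1+x)\le x$ gives $f(2-s)\le\frac{(2-s)^2}{2-2s}\le2+s^2$. Take $s=\varphi/2$. For the second claim, use $f(\frac32)<2.11$. ☐

## 4 Instances with a Small Penalty

Fix a sufficiently small constant $\lambda>0$ with $1/\lambda$ an integer. Put $\beta=\lambda^{-2}$ and $\Lambda=\lambda\,\mathrm{OPT}$. In cost estimates, the constants in $O(\cdot)$ do not depend on $\lambda$. Let $F^*$ be optimal, let $N$ be the set of groups it does not connect, and assume throughout this section that
$$p(N)\le\lambda^5\,\mathrm{OPT}.$$
Moats, classes, $y$ and $Z$ refer to the *main run* $Grow(T,\beta,\lambda)$. By Lemma 1, $y\le(1+\lambda^3)\mathrm{OPT}$ and $p(Z)=O(\lambda\Lambda)$.

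**Definition 3.** The *levels* are $t_1=1$ and $t_{l+1}=\lceil(1+\lambda)t_l\rceil$. Sample one step uniformly from each interval $[t_l,t_{l+1})$. At a sampled step, every charging moat *nominates* a vertex $v$ that it shares with the group it charges. It also notes a vertex of that group outside the moat.

For a nominated $v$, let $last(v)$, $T(v)$ and $v'$ be the step, group and noted vertex of its last nomination. Rank the nominated vertices by $last(v)$, with later steps higher and ties broken in a fixed way. Vertex $v$ *leads* its moat at step $s$ if $s\le last(v)$ and it has the highest rank there. The steps at which it leads form an interval $1,\dots,\alpha_v$. It is a *leader* if $\alpha_v\ge1$.

In all steps up to $\alpha_v$, the vertices $v$ and $v'$ lie in different charging moats. For every positive integer $\alpha$, the largest level $t\le\alpha$ satisfies $\alpha<(1+\lambda)t$.

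For $H\subseteq E$, define $Rerun(H)$ as follows. Set the weights of $H$ to zero, run $Grow(T\setminus Z,\beta,0)$, and apply Lemma 2. If this run has $y'$ elements, the resulting forest has original cost at most
$$w(H)+2y'+O(\lambda\Lambda).\tag{1}$$

**Algorithm 3.** $SmallPenalty$

1. Perform the main run and find its leaders.
2. *Stars.* Independently color each leader red with probability $\rho=10^{-5}/32$, blue with probability $\rho$, and leave it uncolored otherwise. Let $\kappa(b,t)$ count the steps $s\le t$ at which the moat of $b$ is inactive or has a colored leader. Build the following network.
   - For each level $t$, take two bidirected copies of $G$ with costs $w$. Join each $z$ in the first copy to $z$ in the second at cost $\min_b\{d(z,b)+4\kappa(b,t)\}$.
   - Each red $v$ may supply one unit in total. It enters at $v$ in the first copy of any level $t\le\alpha_v$, at cost $-2t$.
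   - Each blue $u$ may absorb one unit in total. It exits at $u$ in the second copy of any level $t$, at cost $-2\min\{\alpha_u,t\}$.

   Find an integral flow of minimum cost. Let $H$ contain the edges that carry flow and, for each used arc between copies, a shortest path from $z$ to its minimizer $b$.
3. *Pairs.* For each level $t$ in decreasing order, assign every vertex to a nearest leader $v$ with $\alpha_v\ge t$. For each edge whose ends are assigned to different leaders $u,v$, consider the $u$–$v$ path formed by this edge and the two shortest paths. Add it to $H'$, and say that the pair is *bought at level $t$*, if:
   - (i) its weight is at most $2.01t$;
   - (ii) $u$ and $v$ are in the same class;
   - (iii) at step $s_t=\lceil0.9t\rceil$, the moat of $v$ contains $u'$ and the moat of $u$ contains $v'$;
   - (iv) neither $u$ nor $v$ is in a pair bought earlier.
4. Return the cheapest of $F_1=Complete(\emptyset)$, $F_2=Complete(H)$, $F_3=Rerun(\emptyset)$ and $F_4=Rerun(H')$.

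Only $\tilde O(1)$ levels occur during the main run. A moat is active during an interval of steps and is led by one vertex during a subinterval. Thus one traversal of the forest of merges per level gives $\kappa(\cdot,t)$ and the moats at step $s_t$. Each level needs two multi-source shortest path computations, and their forests supply the paths. Algorithm 3 therefore takes time $\tilde O(L)$, plus one flow computation on $\tilde O(L)$ arcs.

**Lemma 5.** *We have $\sum_v\alpha_v\ge y-O(\Lambda)$. With probability at least $\frac12$, the leaders with $T(v)\in N$ satisfy $\sum\alpha_v\le4\lambda\Lambda$.*

*Proof.* The number $\nu(s)$ of charging moats at step $s$ is nonincreasing. For each $s$ there is a sampled step $r$ with $s\le r\le(1+3\lambda)s+2$. Its $\nu(r)$ nominees lie in different moats at step $s$, and all these moats are led. Summing over $s$ gives $\sum\alpha_v\ge(y-3n)/(1+3\lambda)$.

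At most $\beta p(N)$ elements charge groups of $N$. An element in $[t_l,t_{l+1})$ is sampled with probability at most $1/(\lambda t_l)$, and its step is at most $2t_l$. Since $\alpha_v\le last(v)$, the second sum has expectation at most $2\beta p(N)/\lambda\le2\lambda\Lambda$. Apply Markov's inequality. ☐

**The Structure of the Optimum.** In Lemmas 6–11 we assume that the event of Lemma 5 holds and that $F_1$ and $F_3$ both cost more than $2\,\mathrm{OPT}-\Lambda/4$. Let $F'\subseteq F^*$ consist of the edges needed to connect the groups outside $Z\cup N$. Lemmas 1 and 2 and inequality (1) give
$$y\ge\mathrm{OPT}-\tfrac98\Lambda-O(\lambda\Lambda),\qquad w(F^*\setminus F')\le\tfrac18\Lambda+O(\lambda\Lambda).\tag{2}$$

**Definition 4.** The *degree* of an element is the number of edges of $F^*$ that leave it. A leader $v$ *belongs* to a component $K$ of $F^*$ if $v\in K$ and $T(v)\notin N$. Such a leader is *good* if its first inactive moat contains $K$, and *bad* otherwise.

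An element is *clean* if it is led by a leader that belongs to some component, it has degree 1, and its one edge lies in $F'$. All other elements are *dirty*. Let $x_K$ be $w(K)$ minus the number of clean elements whose edge is in $K$.

If $v$ belongs to $K$, then $v'\in K$, so an edge of $K$ leaves every element led by $v$. By Lemma 1(a), at most $x_K$ dirty elements are left by edges of $K$. Also, any set of edges of $K$ weighs at most $x_K$ plus the number of clean elements whose edge it contains.

The degrees sum to at most OPT, and at most $\beta p(N)$ charging elements have degree 0. By (2), only $O(\Lambda)$ charging elements have degree at least 2 or are left by an edge of $F^*\setminus F'$. With Lemma 5, this shows that only $O(\Lambda)$ charging elements are dirty. Hence
$$\sum_Kx_K=O(\Lambda).\tag{3}$$

**Lemma 6.** *The good leaders satisfy $\sum\alpha_v\ge\frac38\mathrm{OPT}-O(\Lambda)$.*

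*Proof.* By (2), the coasting elements have total degree at most $\frac98\Lambda+O(\lambda\Lambda)$. A coasting element splits no group outside $Z$. If it has degree 1, its edge is therefore outside $F'$, and there are at most $\frac18\Lambda+O(\lambda\Lambda)$ such elements. Adding the two bounds and halving, at most $\frac58\Lambda+O(\lambda\Lambda)$ coasting elements have positive degree.

The elements led by a bad leader $v$ of $K$ earn credit $\lambda\alpha_v$. This credit stays in the moat of $v$ until it is spent or discarded, which happens by the time that $v$ first becomes inactive. The elements that spend it contain $v$ but not all of $K$, so they have positive degree. At most $2n$ credit is discarded in total. Thus the bad leaders have $\sum\alpha_v\le\frac58\mathrm{OPT}+O(\Lambda)$. Now use Lemma 5 and (2). ☐

Consider a component $K$ with good leaders $v_1,\dots,v_r$, where $r\ge1$. Write $\alpha_i=\alpha_{v_i}$, ordered so that $\alpha_1\ge\alpha_2\ge\cdots$, and let $\alpha_i=0$ for $i>r$. Let $m_i$ count the clean elements led by $v_i$, and put $R_K=\sum_{i\ge3}\alpha_i$. Let $K^\circ$ be the subtree of $K$ spanned by the $v_i$.

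The first of the $v_i$ to become inactive does so in a moat containing all the others. They are therefore in one class, which we call the *good class* of $K$. Call a step *early* if no moat contains $K$. The good class is alive at all early steps, and steps $1,\dots,\alpha_1$ are early.

**Lemma 7.** *(a) At an early step, a clean element containing a vertex of $K$ in the good class is led by some $v_i$.*

*(b) There are at most $\alpha_2+x_K$ early steps. In particular, $\alpha_1\le\alpha_2+x_K$.*

*(c) $\sum_i(\alpha_i-m_i)\le x_K$ and $w(K^\circ)\le\sum_im_i+x_K$.*

*Proof.* (a) The edge of the element lies in $K$, so its leader belongs to $K$. This leader is alive and shares a moat with an alive vertex of the good class, so it is good.

(b) It suffices to find, at every early step $s>\alpha_2$, a dirty element left by an edge of $K$. Suppose that the moat of $v_1$ is clean. By (a) it is led by $v_1$. Its edge is in $F'$, so it splits a group outside $Z$ that lies in $K$. This group is in the good class. Another moat meeting the group is dirty by (a), because no other $v_i$ leads at step $s$.

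(c) The first sum counts dirty elements left by edges of $K$. A clean element whose edge is in $K^\circ$ contains some $v_j$, so by (a) it is led by some $v_i$. ☐

**Stars.** We next show that $F_2$ is cheap when many components have at least three significant leaders.

**Definition 5.** A *star* consists of a level $t$, two distinct leaders $u,v$ with $\alpha_v\ge t$, called its *tips*, and a vertex $b$, called its *anchor*. Let $c$ count the steps $s\le t$ at which the moat of $b$ is inactive or is led by a tip. The *value* of the star is
$$2t+2\min\{\alpha_u,t\}-4c-\min_z\{d(u,z)+d(v,z)+d(b,z)\}.$$

**Lemma 8.** *If some family of stars with disjoint tips has total value at least $10^{-5}\,\mathrm{OPT}$, then the expected cost of $F_2$ over the coloring is at most $(2-16\rho^3)\mathrm{OPT}+O(\Lambda)$.*

*Proof.* Let $-\Gamma$ be the cost of the flow. Its paths define stars with disjoint colored tips, and $H$ connects the tips of each star to its anchor.

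Consider such a star and a step $s\le t$ not counted by $\kappa(b,t)$. Each moat led by a tip shares its block with the moat of $b$, which is active and has no colored leader. Compared with the total number of elements, each star therefore reduces $\sum_sB_s(H)$ by at least $t+\min\{\alpha_u,t\}-2\kappa(b,t)$. These reductions add up because the tips are disjoint. Hence
$$w(H)+2\sum_sB_s(H)\le2(1+\lambda)y-\Gamma,$$
and $F_2$ costs at most $2\,\mathrm{OPT}-\Gamma+O(\Lambda)$.

A star of the given family has $v$ red and $u$ blue with probability $\rho^2$. Given this event, $\mathbb E\,\kappa(b,t)\le c+2\rho t$. The stars colored in this way form a feasible flow. The levels of the family sum to at most $y\le2\,\mathrm{OPT}$, so
$$\mathbb E\,\Gamma\ge\rho^2(10^{-5}-16\rho)\mathrm{OPT}=16\rho^3\,\mathrm{OPT}.\qquad ☐$$

**Lemma 9.** *There are stars with disjoint tips among the good leaders of $K$ whose total value is at least $R_K/3-12x_K-4\lambda w(K)$.*

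*Proof.* Assume $r\ge3$ and write $x=x_K$. Add edges of weight zero to $K^\circ$ and suppress vertices of degree 2, so that its leaves are the $v_i$ and all other vertices have degree 3. Let $P_2$ be the path from $v_2$ to $v_1$. For $i\ge3$, let $P_i$ be the path from $v_i$ to the subtree spanned by $v_1,\dots,v_{i-1}$, ending at $z_i$. The $z_i$ are exactly the internal vertices. Put $\ell_i=w(P_i)$.

An element led by $v_i$ contains no $v_j$ with $j<i$. Hence, for $i\ge2$, the edge of each clean one lies on $P_i$, and $\ell_i\ge m_i$. Root the tree at the edge of $P_2$ that leaves the last clean element of $v_2$, or at any edge of $P_2$ if $m_2=0$. By Lemma 1(d), leaves on opposite sides of the root are at distance at least $2m_2$. In particular, $\ell_2\ge2m_2$.

One branch below $z_i$ starts along $P_i$. Let $b_i$ be a nearest leaf in the other branch, at tree distance $q_i$ from $z_i$. Let $h_i\le q_i$ be the tree distance from $z_i$ to a nearest leaf below it. Put $b_2=v_1$ and $q_2=0$. We claim that
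$$\ell_i+q_i\ge2m_i\ \ (i\ge2),\qquad h_i\ge2m_i-\ell_i\ \ (i\ge3),\qquad\sum_iq_i\le w(K^\circ)-2m_2.\tag{4}$$

For the first two claims assume $m_i>0$, and apply Lemma 1(d) to the last clean element of $v_i$. It does not contain $b_i$, which gives the first. It does not contain $z_i$ either. If it contains the nearest leaf below $z_i$, then $h_i\ge m_i\ge2m_i-\ell_i$. Otherwise $\ell_i+h_i\ge2m_i$.

For the third claim, designate as *short* a branch below each internal vertex that contains a nearest leaf. From each $z_i$, enter the other branch and then follow short branches to a leaf. This path has weight at least $q_i$. These paths are edge-disjoint, and they avoid the path that follows short branches from both ends of the root. The latter has weight at least $2m_2$.

Call $j$ the *parent* of $i$ if $z_j$ is the parent of $z_i$, taking $j=2$ when $z_i$ is an end of the root. This defines a tree on $\{2,\dots,r\}$ of maximum degree 3. Give the edge from $i$ to its parent weight $h_i$. A 3-edge-coloring yields a matching of weight at least $\frac13\sum h_i$. For a matched $i$ with parent $j$, form a star with tips $v_i,v_j$ as follows.

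- If $z_i$ lies on $P_j$, use the anchor $b_j$. The three vertices are connected at weight at most $\ell_i+\ell_j+q_j$.
- Otherwise $q_j=w(z_jz_i)+h_i$. Use the anchor $b_i$. The three vertices are connected at weight at most $\ell_i+\ell_j+w(z_jz_i)+q_i$.

In both cases the weight is at most $\ell_i+q_i+\ell_j+q_j-h_i$, and the anchor lies in no clean element led by a tip.

Let $M=\sum_{i\ge3}m_i$. Lemma 7 gives $m_1\le m_2+2x$, so $w(K^\circ)\le2m_2+M+3x$. Thus $\sum_{i\ge3}\ell_i$ and $\sum q_i$ are both at most $M+3x$. Sum $2m_i+2m_j$ minus the connection weight over the matching. By (4), the result is at least
$$\sum_{i\ge2}(2m_i-\ell_i-q_i)+\tfrac13\sum_{i\ge3}h_i\ \ge\ -6x+\tfrac13(M-3x)\ \ge\ \tfrac13R_K-8x .$$
Give each star the largest level not exceeding the larger $\alpha$ of its tips. This loses at most $4\lambda\sum\alpha_i\le4\lambda w(K)$. The anchors are alive at step $\alpha_1$, so the counts $c$ involve only dirty elements led by tips. They sum to at most $x$. ☐

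**Pairs.** It remains to treat components dominated by two leaders.

**Definition 6.** A component $K$ is *thin* if $r\ge2$ and $R_K+x_K\le\alpha_2/1000$. Let $t=t_K$ be the largest level not exceeding $\alpha_2$, and let $\Pi$ be the $v_1$–$v_2$ path in $K$. A thin component is *crowded* if some vertex $b$ with $d(b,\Pi)\le1.1t$ is alive at step $s_t$ and is then outside the moats of $v_1$ and $v_2$. Otherwise it is *isolated*.

By Lemma 7, a thin component has $w(\Pi)\le2.002\alpha_2\le2.01t$. If it is crowded, the star of level $t$ with tips $v_1,v_2$ and anchor $b$ has value at least
$$4t-0.4t-2.01t-1.1t=0.49t.\tag{5}$$

**Lemma 10.** *If $K$ is isolated, then the pair $v_1,v_2$ is bought at level $t=t_K$.*

*Proof.* Every vertex of $\Pi$ is within distance $1.005t$ of $v_1$ or $v_2$. If it were assigned to a third leader at level $t$, that leader would make $K$ crowded. So the first edge of $\Pi$ at which the assignment changes satisfies (i). Condition (ii) holds because both leaders are good.

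For (iii), consider the path in $K$ from $v_1'$ to $\Pi$. A clean element whose edge is on this path contains either $v_1'$ or all of $\Pi$. By Lemma 7(b), there are at most $\alpha_2+x_K$ of the first kind. Those of the second kind occur after step $\alpha_2$, so there are at most $x_K$. Hence $d(v_1',\Pi)\le\alpha_2+3x_K\le1.1t$. At step $s_t$, the vertex $v_1'$ is alive and outside the moat of $v_1$. Since $K$ is isolated, it is in the moat of $v_2$. The same argument applies to $v_2'$.

For (iv), suppose that $v_i$, with $i\in\{1,2\}$, is bought with a leader $u$ at a level $t'\ge t$. Then $t'\le\alpha_1\le1.001\alpha_2$, so $s_t\le s_{t'}\le\alpha_2$. At step $s_{t'}$, both $u$ and $v_{3-i}$ lead the moat containing $v_i'$. Thus $u=v_{3-i}$, which also forces $t'=t$. ☐

**Lemma 11.** *The cost of $F_4$ is at most $2.005\,\mathrm{OPT}-1.9\sum_{K\text{ isolated}}t_K+O(\Lambda)$.*

*Proof.* For each isolated $K$, choose a step $s_0$ with $\alpha_3<s_0\le R_K+x_K+1$ at which no dirty element is left by an edge of $K$. Thinness gives $s_0\le\alpha_2$. Delete from $F^*$ the edges of the clean elements led by $v_1$ or $v_2$ at steps $s\ge s_0$. Then add a virtual edge for every bought pair, and call the resulting graph $F''$.

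We claim that two vertices of an isolated $K$ that are in the same class remain connected by the surviving edges of $K$ and the virtual edge $v_1v_2$. A path in $K$ loses an edge only if one of the elements just described separates its ends. By Lemma 7(a), from step $s_0$ on, each vertex of $K$ in the good class shares a moat with $v_1$ or with $v_2$. Its path to that leader survives. Two vertices of another class are never separated by these elements, since one of them would be alive in the moat of $v_1$ or $v_2$. Their path survives too.

In particular, $F''$ connects all groups outside $Z\cup N$. For $e\in F^*$, put $\xi_e=0$ if $e$ was deleted, $\xi_e=\frac12$ if it lies on a cycle of $F''$, and $\xi_e=1$ otherwise. No virtual edge leaves a moat of $Rerun(H')$. So an element of that run that charges a group outside $N$ is left by edges of total $\xi$-value at least 1. Therefore
$$2y'\le2\,\mathrm{OPT}-\sum_{e\in F^*}2(1-\xi_e)w(e)+2\beta p(N).$$
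Say that a clean element of the main run with edge $e$ *saves* $2(1-\xi_e)$. By Lemma 1(a), the sum above is at least the total saving.

For an isolated $K$, at least $2\alpha_2-2(s_0-1)-x_K$ elements led by $v_1,v_2$ save 2 each. Together they save at least $3.9t_K$.

Now let $u,v$ be any other pair, bought at level $t$, and let $c$ count the dirty elements that they lead. We show that their clean elements save at least $2t-20c$. Assume $c<t/10$, as otherwise there is nothing to prove. Then both leaders belong to components. In each of the at least $t/10$ steps $s_t,\dots,t$, the moat of $v$ separates $u'$ from $u$ and $v$ from $v'$. One of these elements is clean, so $u$ and $v$ belong to the same component $K$.

By (ii) and the claim, $F''$ has a $u$–$v$ path made of edges of $K$ and possibly the virtual edge $v_1v_2$. That edge is needed only if $K$ is isolated and $u,v$ are good. In this case $t\le\alpha_3$, so $v_1$ and $v_2$ lie outside the moats of $u$ and $v$ up to step $t$. In all cases, the path contains the edge of every clean element led by $u$ or $v$ up to step $t$. It forms a cycle with the virtual edge $uv$, so these at least $2t-c$ elements save 1 each.

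Over all bought pairs, $\sum2t\le y$, $\sum c=O(\Lambda)$ and $w(H')\le\sum2.01t$. Substituting in (1) proves the lemma. ☐

**Theorem 2.** *Let $\lambda$ be a sufficiently small absolute constant. If an optimal solution pays at most $\lambda^5\,\mathrm{OPT}$ in penalties, then Algorithm 3 returns a $(2-\lambda/8)$-approximation with probability at least $\lambda/16$.*

*Proof.* The forests $F_1$ and $F_3$ do not depend on the random choices, and we may assume that both cost more than $(2-\lambda/4)\mathrm{OPT}$. Fix sampled steps for which the event of Lemma 5 holds.

If $\sum R_K\ge10^{-4}\,\mathrm{OPT}$, then Lemma 9 and (3) give the hypothesis of Lemma 8.

Otherwise, Lemmas 6 and 7(b) show that the values $\alpha_2$ of all components sum to at least $0.187\,\mathrm{OPT}$. Components that are not thin contribute at most $1000\sum(R_K+x_K)\le0.101\,\mathrm{OPT}$. Hence the thin components have $\sum t_K\ge0.08\,\mathrm{OPT}$. If crowded components supply half of this sum, then (5) gives the hypothesis of Lemma 8. If not, Lemma 11 shows that $F_4$ costs at most $1.93\,\mathrm{OPT}+O(\Lambda)$.

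Since $\rho$ does not depend on $\lambda$, in every case the expected cost over the coloring is at most $(2-\lambda/4)\mathrm{OPT}$ for small $\lambda$. Markov's inequality, applied to the cost minus OPT, gives conditional success probability at least $\lambda/8$. The event of Lemma 5 has probability at least $\frac12$. ☐

## 5 The Prize Collecting Generalized Steiner Forest Problem

The two algorithms together cover all instances.

**Theorem 3.** *There are an absolute constant $\delta>0$ and a randomized algorithm with the following guarantee. Given a PCGSF instance of size $L$ with positive integer weights and penalties at most $W$, it runs in time $L^{1+o(1)}\log^{O(1)}(2W)$ and returns a $(2-\delta)$-approximation with probability at least $1-1/L$.*

*Proof.* Fix $\lambda$ as in Theorem 2 and let $\delta=\lambda^{10}/8$. Run Algorithm 2 once with a sufficiently small constant $\varepsilon$. Run Algorithm 3 independently $\lceil(16/\lambda)\ln L\rceil$ times, and return the cheapest forest found.

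Fix an optimal solution. If it pays at least $\lambda^5\,\mathrm{OPT}$ in penalties, Corollary 1 gives ratio $2-\lambda^{10}/4+O(\varepsilon)\le2-\delta$. Otherwise, Theorem 2 shows that some repetition succeeds with probability at least $1-1/L$. The work is $\tilde O(L)$, plus $O(\log L)$ flow computations on $\tilde O(L)$ arcs. ☐

## 6 Concluding Remarks

- The constant $\delta$ has not been optimized. For Steiner forest without penalties, the ratio 1.994 of [8] is better than ours. It would be interesting to reach a comparable constant for PCGSF in almost-linear time.
- Only the flow computations take more than $\tilde O(L)$ time, so a faster flow algorithm improves Theorem 3 directly.
- Sampling keeps the leaders away from the unknown groups that the optimum abandons. We do not know how to make this choice deterministically within the same time bound.
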